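# How Tight Is the Row-Sum Bound for Conditional Random Fields?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order boosting for conditional random fields (CRFs) replaces a dense Hessian by the diagonal matrix of its absolute row sums, or by a mixing rate estimate of those sums. We ask how far the row sums themselves are from the best diagonal bound, measured by trace. For $n$ nodes and $K$ labels there are three regimes. With two labels the row sums are optimal on every tree. On chains the worst-case loss is $\Theta(\min\{n,\log K\})$, with no assumption on the potentials. On trees with $K\ge3$ and $n\ge K^2$ it is $\Theta(\sqrt K\log n)$. The chain result is a converse to the classical covariance inequality: in any inhomogeneous Markov chain, some bounded additive functional has variance within a factor $O(\log K)$ of the sum of all pairwise $\beta$-mixing coefficients. For weighted steps and fixed $K\ge3$, the loss on a given tree is determined, up to constants, by the largest complete binary tree it contains as a subdivision.

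## 1 Introduction

The Hessian of a CRF couples every pair of output variables, while a boosting round needs an objective that separates over them. Chen, Singh and Guestrin [1] obtain one in two steps. They bound the Hessian by its absolute row sums, and then bound those sums using Markov chain mixing rates. They test the second step on handwriting data, where it loses a factor of at most 2.3. The row sums serve as the ground truth in that test.

The first step also loses something, because it discards the signs of the covariances. For a general positive semidefinite matrix, this can cost a factor of order the square root of the dimension. If CRF Hessians behaved that way, even exact row sums would force needlessly small updates on long sequences.

In this paper we determine the cost of discarding the signs. On a chain it is bounded independently of the length and grows only logarithmically with the number of labels. Branching changes both conclusions, and three labels are enough to make the cost unbounded.

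## 2 Overview of Method

**Model Formalization** Fix an input and drop it from the notation. The outputs $y_1,\dots,y_n$ form a Markov random field on a tree $T$, with at most $K\ge2$ labels per node. For $i=(t,k)$, let $\mu_i=\mathbf 1(y_t=k)$ and $p_i=E\mu_i$. The Hessian of the negative log-likelihood in the node potentials is $H=\mathrm{Cov}(\mu)$, assumed nonzero. We write $H_{st}$ for its block between nodes $s$ and $t$. The norm $\|\cdot\|_1$ is the sum of absolute entries, and $\|\cdot\|$ is the Euclidean or operator norm.

A *diagonal bound* is a diagonal matrix $D\succeq H$. Two appear in [1]:

- The *row-sum bound* is $R_i=\sum_j|H_{ij}|$.
- The *mixing rate bound* is $\gamma_tH_{ii}$, where

$$\gamma_t=2\sum_s\ \prod_{(u,v)\text{ on the path from }t\text{ to }s}\alpha_{uv},\qquad \alpha_{uv}=1-\sum_l\min_kP(y_v=l\mid y_u=k).$$

They satisfy $R_i\le\gamma_tH_{ii}\le2nH_{ii}$ [1, Theorem 4.1 and Corollary 4.1].

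**Measuring Tightness** Consider a weak learner $\sigma$ with values $\pm1$. The quadratic model assigns it the curvature $\sigma^TD\sigma=\operatorname{tr}D$. Both the step length and the predicted decrease are inversely proportional to this number. We therefore define

$$\mathrm{OPT}(H)=\min\{\operatorname{tr}D: D\text{ diagonal},\ D\succeq H\},\qquad \rho(H)=\frac{\|H\|_1}{\mathrm{OPT}(H)}\ge1 .$$

For a step with prescribed magnitudes $w_i>0$, the natural bound is the weighted row sum $\sum_j|H_{ij}|w_j/w_i$. Its loss is $\rho(WHW)$, where $W=\mathrm{diag}(w)$. We put $\rho^*(H)=\sup_W\rho(WHW)$.

Our examples use zero probabilities. Since $\rho$ is continuous, the suprema below are the same for CRFs with finite potentials.

**Main Result** For a rooted tree $T$, let $b(T)$ be the largest height of a complete binary tree that occurs in $T$ as a subdivision, with edges directed away from the root. This is the Strahler number minus one. A chain rooted at an end has $b=0$.

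**Theorem 2.1.** *The following hold, with absolute implied constants.*

1. *For $K=2$, the mixing rate bound equals the row-sum bound and $\rho=1$ on every tree.*
2. *Over chains with $n$ nodes and $K$ labels, $\sup\rho=\Theta(\min\{n,\log K\})$.*
3. *Over trees with $K\ge3$ labels and $n\ge K^2$ nodes, $\sup\rho=\Theta(\sqrt K\log n)$.*
4. *Over models with $K\ge3$ labels on any fixed rooted tree $T$,*
$$b(T)/3\le\sup\rho^*\le2(K-1)(b(T)+1).$$

**Our Approach** Dependence between two parts of a tree passes through one node, so the corresponding block of $H$ has rank below $K$. This gives upper bounds that are polynomial in $K$. To reach $\log K$ on chains, we show that any diagonal bound forces information to decay along the chain. The decay can stall on labels where $D_i/p_i$ is large, and we charge those stalls to $\operatorname{tr}D$. Section 3 proves the upper bounds, Section 4 treats two labels and computation, and Section 6 gives the matching examples.

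## 3 Upper Bound Derivation using Rank and Information Decay

Throughout this section $D$ is a diagonal bound. By continuity we may assume $D_i>0$. We start with the consequences of low rank.

**Lemma 3.1.** *Let $0\preceq G\preceq D$.*

1. *If $G$ has rank at most $r$, then $\|G\|_1\le\sqrt r\operatorname{tr}D$.*
2. *If, for every $i$, the submatrix with rows $\le i$ and columns $\ge i$ has rank at most $r$, then $\|G\|_1\le2r\operatorname{tr}D$.*

The proof is in the supplementary material.

**Theorem 3.1.** *On every tree,*
$$\rho^*(H)\le\min\{\sqrt{K-1}\,(1+\log_2n),\ 2(K-1)(b(T)+1)\}.$$

*Proof.* The argument is unchanged when $\mu_i$ is replaced by $w_i\mu_i$, so take $W=I$. Let $U$ be a subtree, let $S\subseteq U$, and put $G=\mathrm{Cov}(E[\mu_U\mid y_S])$. Then $0\preceq G\preceq H_U\preceq D_U$. By conditional independence, $G_{ij}=H_{ij}$ unless $i$ and $j$ belong to the same component $U'$ of $U\setminus S$. Hence

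$$\|H_U\|_1\le\|G\|_1+\sum_{U'}\|H_{U'}\|_1. \tag{1}$$

We apply this recursively. The subtrees at any one level of the recursion are disjoint.

For the first bound, let $S$ be a single node whose removal leaves components of size at most $|U|/2$. Then $G$ has rank at most $K-1$. By Lemma 3.1, each of the at most $1+\log_2n$ levels contributes at most $\sqrt{K-1}\operatorname{tr}D$.

For the second bound, let $S$ consist of the nodes whose descendant subtree has the value $b(U)$. These form a path from the root of $U$, since two such siblings would give the value $b(U)+1$. Every remaining component has a smaller value, so there are at most $b(T)+1$ levels.

Each $E[\mu_i\mid y_S]$ depends only on the nearest node of $S$. Order the indices by the position of that node. By the Markov property, each submatrix in Lemma 3.1(2) then factors through the centered functions of one node, and has rank at most $K-1$. Each level contributes at most $2(K-1)\operatorname{tr}D$. ∎

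For the rest of this section, $T$ is the chain $1,\dots,n$. Define the random variables

$$\tau_u=\frac{D_{(u,y_u)}}{p_{(u,y_u)}},\qquad\text{so that}\qquad\sum_uE\tau_u\le\operatorname{tr}D .$$

The next lemma lets us read $\tau_u$ as a limit on how long the chain can retain information while in its current label.

**Lemma 3.2.** *Every centered random vector $\xi$ satisfies*
$$\sum_uE\big[\|E[\xi\mid y_u]\|^2/\tau_u\big]\le E\|\xi\|^2 .$$

To measure what $y_t$ retains about $y_s$, we use the posterior mixed with the uniform distribution:

$$q_{st}(k)=\tfrac12P(y_s=k\mid y_t)+\tfrac1{2K},\qquad\bar q_s=Eq_{st}.$$

The uniform component keeps small marginal probabilities out of the bounds. Taking square roots entrywise, put

$$\xi_{st}=\sqrt{q_{st}}-E\sqrt{q_{st}},\qquad v(s,t)=E\|\xi_{st}\|^2,\qquad J(s,t)=E\,\mathrm{KL}(q_{st}\,\|\,\bar q_s).$$

**Lemma 3.3.** *Let $\kappa=4+2\ln(2K)$.*

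1. *$\|\xi_{st}\|\le1$ pointwise, and $v(s,s)\le\frac12\operatorname{tr}H_{ss}$.*
2. *$J(s,t)\le\kappa\,v(s,t)$.*
3. *For $s\le t\le u$, $\ E\|\sqrt{q_{st}}-\sqrt{q_{su}}\|^2\le J(s,t)-J(s,u)$.*
4. *For $s\le u\le t$, $\ \|H_{st}\|_1\le16\,(v(s,u)+v(t,u))$.*

Both lemmas are proved in the supplementary material. They lead to the main estimate.

**Theorem 3.2.** *On every chain, $\rho(H)\le4608\,\kappa=O(\log K)$.*

*Proof.* Extend the chain by constant variables beyond $n$, so that $v(s,t)=J(s,t)=0$ for $t>n$. Define

$$v_\ell=\sum_{s=1}^nv(s,s+\ell),\qquad J_\ell=\sum_{s=1}^nJ(s,s+\ell),\qquad N(a)=\sum_{u=1}^nP(\tau_u>a).$$

By Lemma 3.3(3), $J(s,t)$ is nonincreasing in $t\ge s$. We will bound $V=\sum_{\ell\ge0}v_\ell$.

*Step 1: one window.* Fix $t=s+\ell$ and an integer $L\ge1$. For $t\le u<t+L$, let $\zeta_u=E[\xi_{st}\mid y_u]$. Conditional expectation is the best approximation by a function of $y_u$, so

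$$v(s,t)-E\|\zeta_u\|^2\le E\|\sqrt{q_{st}}-\sqrt{q_{su}}\|^2\le J(s,t)-J(s,t+L).$$

For an upper bound on $\zeta_u$, split according to whether $\tau_u\le L/2$. Use Lemma 3.2 in that case and $\|\zeta_u\|\le1$ otherwise:

$$\sum_{u=t}^{t+L-1}E\|\zeta_u\|^2\le\frac L2v(s,t)+\sum_{u=t}^{\min(n,\,t+L-1)}P(\tau_u>L/2).$$

Combine the two displays and sum over $s$. Each $u$ lies in at most $L$ windows. After dividing by $L/2$, we get

$$v_\ell\le2(J_\ell-J_{\ell+L})+2N(L/2). \tag{2}$$

*Step 2: all distances.* Let $m=\lceil4\kappa\rceil$, and apply (2) with $L=L_\ell=1+\lfloor\ell/m\rfloor$. Each positive integer occurs $m$ times as $L_\ell$, so

$$\sum_\ell N(L_\ell/2)=m\sum_{L\ge1}N(L/2)\le2m\operatorname{tr}D.$$

The increment $J_j-J_{j+1}\ge0$ occurs in $J_\ell-J_{\ell+L_\ell}$ only when $\ell\le j<\ell+L_\ell$. Since $L_\ell\le L_j$, there are at most $L_j\le1+j/m$ such values of $\ell$. Summation by parts and Lemma 3.3(2) give

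$$\sum_\ell(J_\ell-J_{\ell+L_\ell})\le J_0+\frac1m\sum_{j\ge1}J_j\le\kappa v_0+\frac\kappa mV .$$

Summing (2) therefore yields $V\le2\kappa v_0+V/2+4m\operatorname{tr}D$. Since $v_0\le\frac12\operatorname{tr}D$, $m\le4\kappa+1$ and $\kappa\ge4$,

$$V\le(2\kappa+8m)\operatorname{tr}D\le36\kappa\operatorname{tr}D .$$

*Step 3: the row sums.* The reversed chain is Markov, so its sum $V'$ obeys the same bound. Apply Lemma 3.3(4) to each pair $s\le t$, with $u=\lfloor(s+t)/2\rfloor$. Each $(s,u)$ arises from at most two values of $t$, and each $(t,u)$ from at most two values of $s$. Hence

$$\|H\|_1\le2\sum_{s\le t}\|H_{st}\|_1\le64(V+V')\le4608\,\kappa\operatorname{tr}D. \qquad∎$$

The constant is not optimized. For small $K$, the bound $2(K-1)$ from Theorem 3.1 is better. We also have $\rho\le2n$, because $R_i\le2nH_{ii}$ and $\mathrm{OPT}\ge\operatorname{tr}H$. This completes the upper bounds in parts 2–4 of Theorem 2.1.

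The pairs $(y_t,y_{t+1})$ form a chain with $K^2$ labels, so the bound $O(\log K)$ holds for edge potentials too. The theorem can also be stated in terms of the mixing coefficients $\beta(y_s,y_t)=\frac12\|H_{st}\|_1$.

**Corollary 3.1.** *For any Markov chain with at most $K$ states at each time, let $\mathcal V=\max_{|f_t|\le1}\mathrm{Var}\sum_tf_t(y_t)$. Then*
$$\mathcal V\le2\sum_{s,t}\beta(y_s,y_t)\le O(\log K)\,\mathcal V .$$

*Proof.* The first inequality follows by expanding the variance. By semidefinite duality, $\mathrm{OPT}(H)=\max\{\operatorname{tr}(HX):X\succeq0,\ X_{ii}=1\}$. For $H\succeq0$, this is at most $\frac\pi2\max_{\sigma_i=\pm1}\sigma^TH\sigma$ [2]. Now apply Theorem 3.2. ∎

## 4 Near-Optimal Bounds for Gradient Boosting

We now turn to bounds that a boosting round can afford to compute. With two labels, the formula of [1] already has minimum trace.

**Theorem 4.1.** *For $K=2$ and finite potentials, $\gamma_tH_{ii}=R_i$ and $\rho(H)=1$ on every tree. For $K=3$, the trace of the mixing rate bound is at most $2n\,\mathrm{OPT}$, and its ratio to $\mathrm{OPT}$ has supremum at least $4n/9$ over chains.*

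The proof is in the supplementary material. With three labels, then, the mixing rate estimate can lose a factor of order $n$ on a chain, while the row sums lose at most 4. Direct evaluation of the row sums takes quadratic time. Indyk's Cauchy sketch [3] avoids this cost.

**Algorithm 1** Sketched row sums

```
r ← an odd integer at least 32 ln(2nK/η)
for a = 1, ..., r in parallel do
    draw c with independent standard Cauchy entries
    g[a] ← Hc        {message passing, see Supplement E}
end for
return D_i ← (3/2) · median over a of |g[a]_i|
```

**Theorem 4.2.** *With probability at least $1-\eta$, Algorithm 1 returns a diagonal bound with $\operatorname{tr}D\le\frac94\rho(H)\,\mathrm{OPT}(H)$.*

**Time Complexity** Each product $Hc$ costs $O(nK^2)$, the same as marginal inference. Thus $O(\log(nK/\eta))$ passes give a bound within $O(\log K)$ of optimal on every chain, and within $O(\sqrt K\log n)$ on every tree.

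## 5 Related Work

The row-sum and mixing rate bounds for CRFs come from [1], which does not compare them with other diagonal bounds. For arbitrary inhomogeneous chains, the only earlier estimates of $\rho$ we know are $2n$, which follows from [1], and the generic bound $\sqrt{\operatorname{rank}H}$. Both grow with the length.

For stationary reversible chains, the closest result is due to Wolfer and Alquier [4, Lemma 2.2]. It bounds the $\beta$-mixing time, at fixed accuracy, by $O(\log K)$ times the relaxation time. Theorem 3.2 needs neither stationarity nor reversibility. It also compares with $\mathrm{OPT}/n$, which can be arbitrarily smaller than the relaxation time when the slow labels are rare. Peligrad [5] bounds variances of inhomogeneous chains through maximal correlation. The comparison of entropy with the variance of a square root, used in Lemma 3.3(2), is familiar from logarithmic Sobolev inequalities [6].

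Boyd and Doyle [7] showed that the peak gain of a time-invariant linear system of order $r$ is at most $2r+1$ times its RMS gain. Lemma 3.1(2) is a time-varying analogue. It uses the idea of bounding an impulse response by Hankel singular values [7, 8].

For binary models on trees, covariances multiply along paths [9, Lemma B.2], and the first part of Theorem 4.1 follows easily. In such models the *largest* normalized row sum can be unbounded while the top eigenvalue stays bounded [10]. That gap disappears when each coordinate has its own diagonal entry and we compare traces. The gap in Section 6 holds against the best diagonal bound.

That example uses a Haar multiplier, a standard bounded operator with large absolute row sums. The matrix-weighted counterexample of Nazarov, Petermichl, Škreb and Treil [11] suggested that a two-dimensional state could produce such cancellation. Here it is realized by a Markov field with three labels.

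## 6 Worst-Case Examples

In place of experiments, we give three constructions that prove the lower bounds in Theorem 2.1.

**Expander Chains** For every $K$, there is an average $P$ of three $K\times K$ permutation matrices whose second singular value is at most $\lambda=2\sqrt2/3$ [12, Theorem 1.1]. Run this chain from the uniform distribution. Then $\|H_{st}\|\le\lambda^{|s-t|}/K$, so

$$\mathrm{OPT}\le nK\|H\|\le n\,\frac{1+\lambda}{1-\lambda}\le34n .$$

If $3^{|s-t|}\le K/2$, at least half of the entries of $H_{st}$ equal $-1/K^2$. The entries sum to zero, so $\|H_{st}\|_1\ge1$. Therefore

$$\rho\ge\tfrac1{34}\min\{n,\ 1+\lfloor\log_3(K/2)\rfloor\},$$

which completes part 2.

**Three Labels on a Branching Tree** Take the complete 4-ary tree of depth $h$, with labels $\{0,1,2\}$ and a uniform root. Each internal node has two children of type 1 and two of type 2. A child of type $c$ takes label 0 if its parent has label $c$. Otherwise it takes label 1 or 2 by an independent fair coin.

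All marginals are uniform. Let $Z_v=\mathbf 1(y_v=0)-\frac13$, which has variance $\frac29$. Let $C_h$ be the correlation matrix of the variables $Z_v$ at the leaves.

**Lemma 6.1.** *$\|C_h\|\le3$, and every absolute row sum of $C_h$ equals $1+2h$.*

*Proof.* For a non-root node $v$, the value $Z_v$ is determined by its parent's label. Given all labels outside the subtree of $v$, the variable $Z$ at a child of $v$ has mean $-\frac13$ if $Z_v=\frac23$, and mean $\frac16$ otherwise. In both cases this is $-Z_v/2$. By induction, a descendant $g$ levels below $v$ has conditional mean $(-\frac12)^gZ_v$.

At the four children of the root, the variables $Z$ have correlation matrix

$$B=\begin{pmatrix}1&-\frac12\\-\frac12&1\end{pmatrix}\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad B\mathbf 1=\mathbf 1,\qquad\|B\|=3 .$$

Leaves below distinct children $a,a'$ thus have correlation $4^{-(h-1)}B_{aa'}$. Let $\Pi$ be the orthogonal projection onto constants in dimension $4^{h-1}$. Each child's subtree is a copy of the depth $h-1$ model, so

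$$C_h=I_4\otimes(C_{h-1}-\Pi)+B\otimes\Pi,\qquad C_0=(1).$$

By induction $C_h\mathbf 1=\mathbf 1$. The two summands therefore act on orthogonal subspaces, and $\|C_h\|\le3$. At each level, the off-diagonal blocks add $1+\frac12+\frac12=2$ to every absolute row sum. ∎

Given $T$, let $h=\lfloor b(T)/2\rfloor$. Some subtree of $T$ contracts to the 4-ary tree of depth $h$. Copy labels along the contracted edges and make the unused nodes constant. Put weight one on label 0 at one representative of each leaf, and let all other weights tend to zero. Then

$$\rho^*\ge\rho(C_h)\ge(1+2h)/3\ge b(T)/3,$$

which completes part 4.

**Many Labels on a Branching Tree** It remains to remove the weights and gain a factor $\sqrt K$. Let $m=4^r$ be the largest power of four with $3m\le K$. Draw $z$ uniformly from $\{0,1\}^{2r}$, independently of the three-label model, and give node $v$ the label $(z,y_v)$.

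Consider the $2m$ functions

$$(-1)^{a\cdot z}\quad\text{and}\quad(-1)^{a\cdot z+z_1z_2+\dots+z_{2r-1}z_{2r}},\qquad a\in\{0,1\}^{2r}.$$

They form two orthonormal bases, and every inner product between the bases is $\pm m^{-1/2}$. Their Gram matrix $F$ has norm 2 and absolute row sums $1+\sqrt m$.

For each old leaf $v$ and each of these functions $f$, attach $M=2^h$ new leaves to $v$. They take values $\pm1$, conditionally independently, with conditional mean $f(z)Z_v$. There are $n_0\le\frac43 4^h$ old nodes and $n_1=2m8^h$ new ones. The new variables have covariance

$$\Sigma=\tfrac29\,C_h\otimes F\otimes\mathbf 1_M\mathbf 1_M^T+\tfrac79I,\qquad\|\Sigma\|\le\tfrac{19}9M.$$

Their block of the Hessian is $H_{\rm new}=\frac14\Sigma\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. Consequently

$$\|H\|_1\ge\|\Sigma\|_1\ge\tfrac29(1+2h)(1+\sqrt m)Mn_1,\qquad\mathrm{OPT}(H_{\rm new})\le\tfrac{19}9Mn_1 .$$

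For the old nodes, $\mathrm{OPT}(H_{\rm old})\le\|H_{\rm old}\|_1\le2n_0^2\le\frac{16}9Mn_1$. Since $H\preceq2(H_{\rm old}\oplus H_{\rm new})$, we obtain $\mathrm{OPT}(H)\le\frac{70}9Mn_1$ and

$$\rho(H)\ge\frac{(1+2h)(1+\sqrt m)}{35}. \tag{3}$$

The tree has at most $4m8^h$ nodes. Given $n\ge K^2$, take $h=\lfloor\log_8(n/(4m))\rfloor$ and pad with constant nodes. We have $m>K/12$ and $n/(4m)\ge\frac34\sqrt n\ge n^{1/3}$. Hence (3) is $\Omega(\sqrt K\log n)$, which completes part 3.

## 7 Conclusion

Absolute row sums give an optimal diagonal bound for binary trees of any shape, and are within $O(\log K)$ of optimal for all chains. On branching trees with three or more labels they can lose a factor $\Theta(\sqrt K\log n)$. These results concern the quadratic model used in a boosting round, not its higher-order remainder. Two cases remain open: the exact order on trees with $n<K^2$, and the weighted loss $\rho^*$ on long chains, which we place between $\log K$ and $K$.

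# Supplementary Material

## A Proof for Lemma 3.1

Let $A=D^{-1/2}GD^{-1/2}$, so that $0\preceq A\preceq I$.

(1) By Cauchy–Schwarz, $\|G\|_1=\sum_{i,j}\sqrt{D_iD_j}\,|A_{ij}|\le\|A\|_F\operatorname{tr}D\le\sqrt r\operatorname{tr}D$.

(2) Divide $[0,\operatorname{tr}D]$ into consecutive intervals $I_i$ of length $D_i$. Define $k(a,b)=G_{ij}/(D_iD_j)$ on $I_i\times I_j$, and zero elsewhere. The integral operator $\mathcal K$ with this kernel has matrix $A$ in the orthonormal system $\mathbf 1_{I_i}/\sqrt{D_i}$, and vanishes on the orthogonal complement. Thus $\|\mathcal K-\frac12I\|\le\frac12$.

Fix $u\in[0,\operatorname{tr}D]$. The restriction of $k$ to $a<u<b$ is an off-diagonal block of $\mathcal K-\frac12I$, so it has norm at most $\frac12$. By hypothesis it has rank at most $r$. Its singular value decomposition is

$$k(a,b)=\sum_{l\le r}\sigma_lf_l(a)g_l(b),\qquad0\le\sigma_l\le\tfrac12,$$

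where $f_l,g_l$ are step functions of unit $L^2$ norm. This identity holds pointwise, apart from finitely many values of $a$ and $b$. Cauchy–Schwarz gives $\int_0^\infty|k(u-s,u+s)|\,ds\le r/2$. By symmetry and a change of variables,

$$\|G\|_1=2\iint_{a<b}|k|=4\int_0^{\operatorname{tr}D}\!\!\int_0^\infty|k(u-s,u+s)|\,ds\,du\le2r\operatorname{tr}D. \qquad∎$$

## B Proof for Lemma 3.2

It suffices to treat scalar $\xi$. Put $c_i=E[\xi\mu_i]$ and $\delta=D^{-1}c$. The left side of the claim is $Q=\sum_ic_i^2/D_i=\delta^TD\delta$. Also $Q=\mathrm{Cov}(\xi,\delta^T\mu)$. Hence

$$Q^2\le E\xi^2\cdot\delta^TH\delta\le E\xi^2\cdot Q. \qquad∎$$

## C Proof for Lemma 3.3

(1) Any two values $q,q'$ of $q_{st}$ satisfy $\|\sqrt q-\sqrt{q'}\|^2\le\|q-q'\|_1\le1$, so $\|\xi_{st}\|\le1$. Writing the variance with an independent copy $y_s'$ gives $v(s,s)\le\frac12P(y_s\ne y_s')=\frac12\operatorname{tr}H_{ss}$.

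(2) Write $q=q_{st}$ and $\bar q=\bar q_s$. Since $E\sqrt q\le\sqrt{\bar q}$ entrywise,

$$E\|\sqrt q-\sqrt{\bar q}\|^2=2-2\langle E\sqrt q,\sqrt{\bar q}\rangle\le2-2\|E\sqrt q\|^2=2v(s,t). \tag{4}$$

We use the scalar inequality

$$x\ln x-x+1\le(2+\max\{\ln x,0\})(\sqrt x-1)^2.$$

To check it, put $x=a^2$ and subtract the left side from the right. The difference vanishes at $a=1$. For $a\le1$ its derivative is $4(a-1-a\ln a)\le0$. For $a\ge1$ its derivative is $6a-8-4\ln a+2/a\ge2a-4+2/a\ge0$.

Apply the inequality with $x=q(k)/\bar q(k)\le2K$, multiply by $\bar q(k)$, sum over $k$, and use (4).

(3) The Markov property gives $q_{su}=E[q_{st}\mid y_u]$. Hence $J(s,t)-J(s,u)=E\,\mathrm{KL}(q_{st}\|q_{su})$. Now use the standard inequality $\|\sqrt q-\sqrt{q'}\|^2\le\mathrm{KL}(q\|q')$.

(4) Let $a=2(q_{su}-\bar q_s)$ and $b=2(q_{tu}-\bar q_t)$. Conditional independence given $y_u$ shows that $H_{st}=E[ab^T]$. Therefore

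$$\|H_{st}\|_1\le\tfrac12\big(E\|a\|_1^2+E\|b\|_1^2\big).$$

By $\|q-\bar q\|_1\le2\|\sqrt q-\sqrt{\bar q}\|$ and (4), we have $E\|a\|_1^2\le32v(s,u)$ and $E\|b\|_1^2\le32v(t,u)$. ∎

## D Proof for Theorem 4.1

For $K=2$, use the labels $\pm1$. On each edge, $E[y_v\mid y_u]$ is affine in $y_u$. Its slope $\lambda_{uv}$ has absolute value $\alpha_{uv}$ and the sign of $\mathrm{Cov}(y_u,y_v)$. Taking the product along the path from $t$ to $s$ gives $\mathrm{Cov}(y_t,y_s)=\mathrm{Var}(y_t)\prod\lambda_{uv}$. Since $H_{ii}=\mathrm{Var}(y_t)/4$,

$$R_i=\tfrac12\sum_s|\mathrm{Cov}(y_t,y_s)|=\gamma_tH_{ii}.$$

Working outward from the root, choose signs $\sigma_t$ with $\sigma_u\sigma_v\lambda_{uv}\ge0$ on every edge. Put $\delta_{(t,k)}=\sigma_tk$. Every diagonal bound then satisfies

$$\operatorname{tr}D=\delta^TD\delta\ge\mathrm{Var}\sum_t\sigma_ty_t=\sum_{s,t}|\mathrm{Cov}(y_s,y_t)|=\|H\|_1 .$$

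For $K=3$, the upper bound follows from $\gamma_t\le2n$ and $\mathrm{OPT}\ge\operatorname{tr}H$. For the lower bound, take a uniformly random proper 3-coloring of the chain. Every $\alpha_{uv}$ equals 1, so the mixing rate bound has trace $2n\operatorname{tr}H=4n^2/3$. On the other hand, $\|H_{st}\|=\frac13 2^{-|s-t|}$, so $H\preceq I$ and $\mathrm{OPT}\le3n$. ∎

## E Proof for Theorem 4.2

By stability of the Cauchy law, $(Hc)_i$ is distributed as $R_i$ times a standard Cauchy variable. The absolute value of that variable lies below $\frac23$ with probability $\frac2\pi\arctan\frac23<\frac38$, and above $\frac32$ with the same probability.

By Hoeffding's inequality, the median falls outside $[\frac23R_i,\frac32R_i]$ with probability at most $2e^{-r/32}$. A union bound gives $R_i\le D_i\le\frac94R_i$ for all $i$, with probability at least $1-\eta$. This proves the theorem.

To compute $Hc$, evaluate the messages

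$$m_{v\to s}(k)=\sum_lP(y_v=l\mid y_s=k)\Big[c_{(v,l)}+\sum_{u\sim v,\ u\ne s}m_{u\to v}(l)\Big]$$

in one upward and one downward pass. Then $e_s(k)=c_{(s,k)}+\sum_{v\sim s}m_{v\to s}(k)$ equals $E[c^T\mu\mid y_s=k]$, and

$$(Hc)_{(s,k)}=p_{(s,k)}\big(e_s(k)-E\,e_s(y_s)\big).$$

The total cost is $O(nK^2)$. ∎
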